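\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs,cite,microtype,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Bop}{\mathcal B}
\newcommand{\Ric}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}

\begin{document}
\title{The Energy Cost of Exponential Accuracy in Randomized Interventions: An Operational Characterization of the Volumetric Controllability Allocation Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllability allocation scores (CASs) have been interpreted as probabilities of randomized interventions that reach a target in expectation. This paper determines the asymptotic energy needed to bring the realized output exponentially close to the target. We consider a known linear system with $r\ge2$ outputs, bounded timing densities, and unconstrained amplitudes that may depend on past but not on future intervention opportunities. With $N$ opportunities and relative mean-square error at most $e^{-cN}$, the minimum energy converges, at rate $O(\log N/N)$, to the inverse quadratic form of an explicit truncated Gramian, provided that $c$ is below an explicit threshold. Above the threshold no policy is feasible. The result holds for a fixed or Poisson number of repeated trials and for Poisson interventions along one trajectory. The truncation is determined by a flag of subspaces associated with the allocation. When allocations range over the whole simplex, the volumetric CAS supports the widest range of exponents for all targets. For repeated trials, the allocations that maximize the limiting reachable volume are exactly the volumetric CASs, at every exponent in this range. The average-energy CAS can support an arbitrarily small part of the range. The energy law extends to multiplicative response noise.
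\end{abstract}

\section{Introduction}

Controllability allocation scores (CASs) describe how an actuation budget should be divided among candidate input directions $b_1,\ldots,b_m\in\R^n$ of a linear network \cite{SatoTerasaki,SatoOp}. They are defined through the virtual system
\begin{equation}
\begin{aligned}
\dot x&=Ax+B(p)u,\qquad y=Cx\in\R^r,\\
B(p)&=[\sqrt{p_1}\,b_1\ \cdots\ \sqrt{p_m}\,b_m],
\end{aligned}
\label{eq:virtual}
\end{equation}
where $p$ lies in the probability simplex $\Delta_m$. With $h_i(s):=Ce^{A(T-s)}b_i$, its output Gramian is
\[
W(p,T)=\sum_{i=1}^m p_i\int_0^T h_i(s)h_i(s)^\top\dd s .
\]
The volumetric CAS (V-CAS) maximizes $\det W(p,T)$, and the average-energy CAS (AE-CAS) minimizes $\tr W(p,T)^{-1}$.

Sato \cite{SatoOp} recently interpreted the weights as probabilities. In each trial, direction $b_i$ is drawn with probability $p_i$ and is stimulated once, at a random time, with a prescribed waveform. The allocation is chosen first (Stage~1), and the amplitudes are chosen once the target $\eta$ is known (Stage~2). The least energy that makes the \emph{expected} response equal to $\eta$ is proportional to $\eta^\top G(p)^{-1}\eta$, where $G(p)$ is a waveform-based analogue of $W(p,T)$.

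However, an experiment produces a realized response. For the average of $N$ trials, \cite[Theorem~1]{SatoOp} gives a mean-square error bound of order $1/N$, and the AE-CAS minimizes this bound. That result leaves open how accurately the target can be reached, how much energy accuracy costs, and which allocation is best when accuracy is required. We answer these questions for large $N$. We keep the random selection mechanism and allow each amplitude to depend on the earlier interventions.

Several lines of work are related. Exponential mean-square decay under corrections along random directions is known from the randomized Kaczmarz method \cite{SV}. The closest control result is that of Arya, Chiu, and Ranade \cite{Arya}, who found the stabilizability threshold for symmetric dynamics and a direction uniformly distributed on the sphere, using a Riccati recursion and weighted norms. Riccati equations of this kind are standard for lossy channels and random sensor selection \cite{Sinopoli,Gupta}. Subspace conditions occur in multi-sensor data-rate theorems \cite{MatveevSavkin} and in stochastic controllability \cite{LuWang}. Harder--Narasimhan filtrations are known to govern the growth of autonomous gradient flows on spaces of metrics \cite{HKKP,HiraiSakabe}, and Proposition~\ref{prop:spectrum} below is a result of that type. To our knowledge, these works do not determine the energy required for a given error exponent or the allocation that is optimal for it.

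This paper makes three contributions. Throughout, the model is known, $r\ge2$, the timing densities are bounded, and the amplitudes are unconstrained.
\begin{enumerate}
\item We solve Stage~2 asymptotically (Theorem~\ref{thm:main}). An allocation assigns a rate $\rho$ to each candidate. To achieve error $e^{-cN}$, that candidate must spend the last fraction $c/\rho$ of its opportunities on error correction, and the remaining opportunities form the Gramian that determines the energy. We prove achievability by linear feedback and a matching converse for all causal policies. The result covers the repeated trials of \cite{SatoOp}, their Poisson version, and Poisson interventions along a single trajectory.

\item We solve the volumetric Stage~1 problem over $\Delta_m$ for repeated trials (Theorem~\ref{thm:vcas}). The maximizers of the limiting reachable volume are exactly the V-CASs, at every exponent for which a positive volume is possible. In all three protocols, the V-CAS supports the widest range of exponents. For Poisson trials, we also solve the average-energy problem by an explicit correction of the AE-CAS.

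\item We extend the energy law to trial-to-trial gain variability and to system \eqref{eq:virtual} itself with small control-dependent noise (Corollaries~\ref{cor:gain} and~\ref{cor:ito}).
\end{enumerate}

Section~II describes the protocols and the flag of an allocation. Section~III proves the energy law, and Section~IV treats optimal allocations. Section~V gives an example, and Section~VI concludes.

\emph{Notation:}
We use $\norm{\cdot}$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $X^\dagger$ for the pseudoinverse, and $\Pi_U$ for the orthogonal projector onto a subspace $U$. We write $x_+:=\max\{x,0\}$. Unless stated otherwise, the generic constant $K$, the constants in $O(\cdot)$, and the threshold for ``large $N$'' depend only on the system, the waveforms, the timing densities, and $p$.

\section{Sequential Randomized Interventions}

\subsection{Intervention Protocols}

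Consider an intervention along $b_i$ with waveform $\psi_i\in L^2([0,1])$, duration $\delta\in(0,T)$, and unit amplitude. Put $\tau:=T-\delta$. If the intervention starts at $s\in[0,\tau]$, it changes $y(T)$ by
\begin{equation}
k_i(s)=Ce^{A(\tau-s)}f_i,
\label{eq:response}
\end{equation}
where $f_i:=\delta\int_0^1e^{A\delta(1-v)}b_i\psi_i(v)\dd v$. Only the form \eqref{eq:response} is used below, so we also allow \emph{impulses}, for which $\tau=T$ and $k_i=h_i$. Given bounded probability densities $q_i$ on $[0,\tau]$, define, as in \cite{SatoOp},
\[
G_i:=\int_0^\tau q_i(s)k_i(s)k_i(s)^\top\dd s,\qquad G(p):=\sum_{i=1}^m p_iG_i .
\]
For impulses with uniform timing, $G(p)=W(p,T)/T$. We assume $r\ge2$ and consider only allocations with $G(p)\succ0$.

Let $R_i:=\ran G_i$, which may be $\{0\}$. Since $k_i$ is analytic, its values on any set of positive measure span $R_i$. Hence, for a subspace $U$, either $R_i\subseteq U$, or $k_i(s)\notin U$ for almost every $s$.

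An \emph{opportunity} is a pair $(I,S)$ consisting of a candidate and a starting time. Its response is $k=k_I(S)$. Table~\ref{tab:protocols} lists three ways of generating opportunities, each with expected number $N\in\mathbb N$. Protocol FT uses the sampling scheme of \cite{SatoOp}.

\begin{table*}[t]
\centering
\caption{Intervention protocols and their rate functions}
\label{tab:protocols}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.19\textwidth}p{0.58\textwidth}p{0.13\textwidth}}
\toprule
Protocol & Opportunities & $g(\sigma)$\\
\midrule
FT: fixed trials & $N$ successive trials. The pairs $(I,S)$ are independent, with $I\sim p$ and $S\sim q_I$. & $-\log(1-\sigma)$\\
PT: Poisson trials & Trials arrive as a unit-rate Poisson process during a session of length $N$, with pairs as in FT. & $\sigma$\\
ST: single trajectory & Starting times form a Poisson process of rate $N/\tau$ on $[0,\tau]$ and are revealed chronologically. The candidates $I\sim p$ are independent. Here $q_i=1/\tau$. & $\sigma$\\
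\bottomrule
\end{tabular}
\end{table*}

A \emph{policy} chooses the $l$th amplitude $u_l$ as a measurable function of the first $l$ opportunities and their arrival times. Its output and energy are
\[
\bar D:=\frac1N\sum_l k_{I_l}(S_l)u_l,\qquad J:=\frac1N\,\E\sum_l u_l^2,
\]
and we require $J<\infty$. In FT, $\bar D$ is the trial average, and for unit-norm waveforms $\delta J$ is the energy per trial used in \cite{SatoOp}. In ST, the applied amplitudes are $u_l/N$, so that $\bar D$ is the actual change of $y(T)$. Overlapping pulses in ST are charged separately.

For $\eta\ne0$ and an exponent $c>0$, the Stage~2 problem is
\begin{equation}
J_N(\eta,c):=\inf\bigl\{J:\ \E\norm{\bar D-\eta}^2\le e^{-cN}\norm{\eta}^2\bigr\},
\label{eq:problem}
\end{equation}
with $\inf\varnothing=\infty$.

\subsection{The Flag of an Allocation}

For a subspace $U\subseteq\R^r$, let
\[
w(U):=\sum_{i:\,R_i\subseteq U}p_i
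\]
be the probability of drawing a candidate that acts only inside $U$. The next lemma is a version of the Harder--Narasimhan filtration \cite{HN}, or of the principal partition of a polymatroid \cite{Fujishige}. We include its short proof.

\begin{lemma}
\label{lem:flag}
There are unique subspaces $\{0\}=V_0\subsetneq\cdots\subsetneq V_L=\R^r$ and slopes $\sigma_1>\cdots>\sigma_L$ such that
\begin{equation}
w(U)-w(V_{j-1})\le\sigma_j(\dim U-\dim V_{j-1})
\label{eq:flag}
\end{equation}
whenever $V_{j-1}\subseteq U\subseteq V_j$, with equality for $U=V_j$. With $d_j:=\dim V_j-\dim V_{j-1}$, we have $0<\sigma_j<1$ and
\begin{equation}
\textstyle\sum_jd_j\sigma_j=1-w(V_0).
\label{eq:mass}
\end{equation}
Moreover, every subspace $U\subseteq V_j$ satisfies
\begin{equation}
w(V_j)-w(U)\ge\sigma_j(\dim V_j-\dim U).
\label{eq:codim}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $V_{j-1}\ne\R^r$, let $\sigma_j$ be the maximum of $(w(U)-w(V_{j-1}))/(\dim U-\dim V_{j-1})$ over $U\supsetneq V_{j-1}$. This ratio takes finitely many values. Let $V_j$ be a maximizer of largest dimension. Then \eqref{eq:flag} and \eqref{eq:mass} hold. Also $\sigma_{j+1}<\sigma_j$, since otherwise $V_{j+1}$ would be a larger maximizer. The assumption $G(p)\succ0$ gives $\sigma_L>0$, and then \eqref{eq:mass} and $r\ge2$ give $\sigma_1<1$.

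Now take any flag with decreasing slopes that satisfies \eqref{eq:flag} with its equality condition. For a subspace $U$, put $e_a:=\dim(U\cap V_a)-\dim(U\cap V_{a-1})\in[0,d_a]$. Then
\begin{multline*}
w(U\cap V_a)-w(U\cap V_{a-1})\\
\le w((U\cap V_a)+V_{a-1})-w(V_{a-1})\le\sigma_ae_a .
\end{multline*}
Thus $w(U)\le w(V_0)+\sum_a\sigma_ae_a$. If $U\subseteq V_j$, this gives $w(V_j)-w(U)\ge\sum_{a\le j}\sigma_a(d_a-e_a)$, which implies \eqref{eq:codim}. It also shows that $V_j$ is the only maximizer of $w(U)-\lambda\dim U$ for $\sigma_{j+1}<\lambda<\sigma_j$, where $\sigma_0:=\infty$ and $\sigma_{L+1}:=-\infty$. This proves uniqueness.
\end{IEEEproof}

The \emph{level} of candidate $i$ is $\ell(i):=\min\{j:R_i\subseteq V_j\}$. The \emph{rate} of level $j\ge1$ is
\[
\rho_j:=g(\sigma_j),
\]
with $g$ from Table~\ref{tab:protocols}. Thus $\rho_1>\cdots>\rho_L>0$. By \eqref{eq:codim}, $V_j$ is the sum of the spaces $R_i$ with $p_i>0$ and $\ell(i)\le j$.

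\subsection{The Penalized Problem}

Let $t\in[0,N]$ denote the time to go. In FT it counts the trials after the current one, and in ST it corresponds to $s=\tau(1-t/N)$. Let $\E_t$ and $\Prob_t$ refer to the law of $(I,k)$ for an opportunity at time to go $t$. This law depends on $t$ only in ST. Define
\[
\Bop_t(P):=\E_t\Bigl[\frac{kk^\top}{1+k^\top Pk}\Bigr].
\]
For $\Lambda\ge1$, set $P_0=\Lambda I_r$. In PT and ST, let
\begin{equation}
\dot P_t=-P_t\Bop_t(P_t)P_t .
\label{eq:ode}
\end{equation}
The inverse $\Gamma_t:=P_t^{-1}$ satisfies $\dot\Gamma_t=\Bop_t(P_t)$, whose right side is bounded and positive semidefinite. Hence $P_t\succ0$ exists on $[0,N]$. In FT, let $P_{t+1}=\Ric(P_t)$, where
\begin{equation}
\Ric(P):=P-P\Bop(P)P=\E\bigl[(P^{-1}+kk^\top)^{-1}\bigr].
\label{eq:rec}
\end{equation}
The last expression shows that $\Ric$ preserves the semidefinite order. In FT integrals, $P_t$ means $P_{\lfloor t\rfloor}$.

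The following lemma is the standard completion of squares. The \emph{residual} $z$ is $\eta$ minus the part of $\bar D$ accumulated before the current opportunity.

\begin{lemma}
\label{lem:lq}
Every policy satisfies
\begin{equation}
J/N+\Lambda\,\E\norm{\bar D-\eta}^2\ge\eta^\top P_N\eta,
\label{eq:lq}
\end{equation}
and equality holds for the linear feedback
\begin{equation}
u=N\,\frac{k^\top P_tz}{1+k^\top P_tk}.
\label{eq:feedback}
\end{equation}
Moreover, $P_t/\Lambda$ is nonincreasing in $\Lambda$ for each $t$.
\end{lemma}

\begin{IEEEproof}
Put $a=u/N$, and let $Na^*$ be the value in \eqref{eq:feedback}. Then
\begin{multline*}
a^2+(z-ka)^\top P_t(z-ka)-z^\top P_tz\\
=(1+k^\top P_tk)(a-a^*)^2-\frac{(k^\top P_tz)^2}{1+k^\top P_tk}.
\end{multline*}
The $\E_t$-mean of the last fraction is $z^\top P_t\Bop_t(P_t)P_tz$. By \eqref{eq:ode} or \eqref{eq:rec}, it cancels the growth of $z^\top P_tz$ as $t$ decreases. Summing over opportunities, with the compensation formula in the Poisson cases, shows that the two sides of \eqref{eq:lq} differ by $\E\sum(1+k^\top P_tk)(a-a^*)^2$.

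In the Poisson cases, we first stop after $l$ opportunities. For \eqref{eq:feedback}, the stopped identity gives $J<\infty$. For any policy with $J<\infty$, the sum $\sum|a|$ is square integrable, because its compensator and its martingale part are. Hence $\E\sup\norm z^2<\infty$, and we may let $l\to\infty$.

The same argument applies from any time to go $t$. Thus $z^\top P_tz/\Lambda$ is an optimal cost in which energy has weight $1/\Lambda$, which proves the last assertion.
\end{IEEEproof}

\section{The Energy--Accuracy Law}

\subsection{Truncated Gramian and Main Theorem}

For $c\ge0$, put $\theta_i:=(1-c/\rho_{\ell(i)})_+$, with $\theta_i:=0$ if $R_i=\{0\}$. Define the \emph{truncated Gramian}
\begin{equation}
G^c(p):=
\begin{cases}
\displaystyle\sum_ip_i\theta_iG_i&\text{(FT, PT)},\\[3mm]
\displaystyle\sum_i\frac{p_i}{\tau}\int_0^{\theta_i\tau}k_i(s)k_i(s)^\top\dd s&\text{(ST)}.
\end{cases}
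\label{eq:Gc}
\end{equation}
In all three protocols,
\begin{equation}
NG^c(p)=\sum_{j:\,\rho_j>c}\int_{cN/\rho_j}^N\E_t[\ind_{\{\ell(I)=j\}}kk^\top]\dd t .
\label{eq:Gcint}
\end{equation}
The matrix $G^c(p)$ is Lipschitz and nonincreasing in $c$, and $G^0(p)=G(p)$. Its range is $V_j$, where $j$ is the number of rates exceeding $c$.

\begin{theorem}
\label{thm:main}
Consider any of the three protocols, and let $\eta\in V_j\setminus V_{j-1}$.
\begin{enumerate}
\item If $0<c<\rho_j$, then
\begin{equation}
J_N(\eta,c)=\eta^\top G^c(p)^\dagger\eta+O\Bigl(\frac{\log N}{N}\Bigr)\norm\eta^2,
\label{eq:main}
\end{equation}
where the constants may depend on $c$. For large $N$, the feedback \eqref{eq:feedback} with $\Lambda=e^{cN}$ is feasible and attains the right side. For each $\bar c<\rho_L$, the estimate is uniform over $\eta\ne0$ and $2(\log N)/N\le c\le\bar c$.
\item If $c=\rho_j$, then $J_N(\eta,c)\to\infty$.
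\item If $c>\rho_j$, then no policy is feasible once $N$ is sufficiently large, depending on $\eta$ and $c$.
\end{enumerate}
\end{theorem}

By the uniformity, any subexponentially small error can be achieved with asymptotically no more than the mean-steering energy $\eta^\top G(p)^{-1}\eta$ of \cite{SatoOp}. At exponential accuracy, each candidate has a deadline, after which it no longer contributes to the Gramian.

The proof has two steps. We first locate $P_t$ up to polynomial factors, uniformly in $\Lambda$. We then use this to compute $P_N^{-1}$ up to an additive error $O(\log N)$.

\subsection{Exponential Scales of the Riccati Solution}

For a matrix $Z$ with $r$ columns, call an opportunity \emph{$Z$-degenerate} if
\[
\norm{Zk}<N^{-2n}\norm{Z\Pi_{R_I}} .
\]

\begin{lemma}
\label{lem:small}
For large $N$, uniformly in $Z$,
\[
\int_0^N\Prob_t(Z\text{-degenerate})\dd t\le K/N .
\]
In particular, this probability is at most $K/N^2$ in FT and PT.
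\end{lemma}

\begin{IEEEproof}
For a unit vector $v\in R_i$, the function $\varphi=v^\top k_i$ is a nonzero solution of a constant-coefficient differential equation of order $n$. Hence $\max_{0\le l<n}|\varphi^{(l)}(s)|>0$ for every $s$. By compactness, this maximum is at least some $2a_0>0$, uniformly in $(v,s)$. The derivatives up to order $n$ are uniformly bounded. Thus $[0,\tau]$ splits into a bounded number of intervals, on each of which $|\varphi^{(l)}|\ge a_0$ for some $l<n$.

The sublevel-set estimate \cite[Sec.~2]{CCW} states that, if $|\varphi^{(l)}|\ge a_0$ on an interval and $l\ge1$, then $\{|\varphi|\le\epsilon\}$ has measure at most $K_l(\epsilon/a_0)^{1/l}$ in that interval, with $K_l$ depending only on $l$. For $l=0$ and $\epsilon<a_0$, the set is empty. So $\{|\varphi|\le N^{-2n}\}$ has measure at most $K/N^2$.

If $Z\Pi_{R_i}\ne0$, let $v\in R_i$ be its leading right singular vector. Then $\norm{Zk_i(s)}\ge\norm{Z\Pi_{R_i}}\,|v^\top k_i(s)|$. The claim follows from the boundedness of $q_i$ in FT and PT, and from the substitution $s=\tau(1-t/N)$ in ST.
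\end{IEEEproof}

Let $\Pi_j$ be the projector onto $V_j\cap V_{j-1}^\perp$, and set
\[
\Xi_t:=\sum_{j=1}^Le^{-\rho_jt}\Pi_j,\qquad H:=N^{4n+2}.
\]

\begin{proposition}
\label{prop:spectrum}
For large $N$, all $\Lambda\ge1$, and all $t\in[0,N]$ (integer in FT),
\begin{equation}
N^{-K}\Lambda\Xi_t\preceq P_t\preceq N^K(\Lambda\Xi_t+I_r).
\label{eq:spectrum}
\end{equation}
\end{proposition}

Since $P_t/\Lambda$ is nonincreasing in $\Lambda$, it suffices to prove the lower bound for all $\Lambda$ above a threshold that may depend on $N$.

For FT we use the existence theorem for Tyler's scatter matrix \cite{KentTyler,DumbgenTyler}. It states the following. Let $y\in\R^d$ be a random vector with $y\ne0$ almost surely and $\Prob(y\in Y)<\dim Y/d$ for every subspace $Y$ with $0<\dim Y<d$. Then some $\Theta\succ0$ satisfies
\[
\E\bigl[\Theta^{1/2}yy^\top\Theta^{1/2}/(y^\top\Theta y)\bigr]=I_d/d .
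\]

\begin{IEEEproof}[Proof of Proposition~\ref{prop:spectrum} for FT]
Refine the flag to a maximal chain $\{0\}=U_0\subsetneq\cdots\subsetneq U_M=\R^r$ whose members attain equality in \eqref{eq:flag}. If $V_{j-1}\subseteq U_{a-1}\subsetneq U_a\subseteq V_j$, put $\hat\sigma_a:=\sigma_j$. Define
\[
Y_a:=U_a\cap U_{a-1}^\perp,\qquad \Omega_a:=\{R_I\subseteq U_a,\ R_I\not\subseteq U_{a-1}\}.
\]
Then $\Prob(\Omega_a)=\hat\sigma_a\dim Y_a$, and $\Pi_{Y_a}k\ne0$ almost surely on $\Omega_a$. For a nonzero proper subspace $Y\subset Y_a$, maximality of the chain gives
\begin{align*}
\Prob(\Omega_a,\ \Pi_{Y_a}k\in Y)&=w(U_{a-1}+Y)-w(U_{a-1})\\
&<\hat\sigma_a\dim Y .
\end{align*}
Apply the cited theorem to $\Pi_{Y_a}k$, conditionally on $\Omega_a$. It yields $\Theta_a\succeq0$ with range $Y_a$ such that
\[
\E\Bigl[\ind_{\Omega_a}\frac{\Theta_a^{1/2}kk^\top\Theta_a^{1/2}}{k^\top\Theta_ak}\Bigr]=\hat\sigma_a\Pi_{Y_a}.
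\]
After rescaling, $\Theta_a\succeq\Pi_{Y_a}$.

Call $X=\sum_a\alpha_a\Theta_a$ \emph{separated} if $\alpha_1\ge H$ and $\alpha_{a+1}\ge H\alpha_a$ for all $a$. For such $X$, on $\Omega_a$ the vector $\alpha_a^{-1/2}(X^{1/2}k,1)\in\R^{r+1}$ is within $KH^{-1/2}=KN^{-2n-1}$ of $(\Theta_a^{1/2}k,0)$. Unless the opportunity is $\Theta_a^{1/2}$-degenerate, the latter vector has norm at least $N^{-2n}/K$. The corresponding unit vectors then differ by $O(1/N)$. Outside $\bigcup_a\Omega_a$ we have $k=0$. Hence Lemma~\ref{lem:small} gives
\[
X^{1/2}\Bop(X)X^{1/2}=\sum_a\hat\sigma_a\Pi_{Y_a}+O(1/N).
\]
Since $\sigma_1<1$, there is a constant $K_0$ such that every separated $X$ satisfies
\begin{equation}
(1-K_0/N)X'\preceq\Ric(X)\preceq(1+K_0/N)X',
\label{eq:step}
\end{equation}
where $X':=\sum_a(1-\hat\sigma_a)\alpha_a\Theta_a$.

Let $X_t^\pm$ have coefficients
\begin{align*}
\alpha_a^+(t)&=(1+K_0/N)^tH^a\max\{1,\Lambda(1-\hat\sigma_a)^t\},\\
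\alpha_a^-(t)&=(1-K_0/N)^tH^{a-M-1}\Lambda(1-\hat\sigma_a)^t .
\end{align*}
Because $\hat\sigma_a$ is nonincreasing in $a$, each $X_t^+$ is separated. So is $X_t^-$ for $t\le N$, once $\Lambda$ is large enough. For large $N$, we have $X_0^-\preceq\Lambda I_r\preceq X_0^+$. By \eqref{eq:step}, $\Ric(X_t^+)\preceq X_{t+1}^+$ and $\Ric(X_t^-)\succeq X_{t+1}^-$. Monotonicity of $\Ric$ gives $P_t\preceq X_t^+$ for all $\Lambda$, and $P_t\succeq X_t^-$ for large $\Lambda$. Since $1-\sigma_j=e^{-\rho_j}$, this proves \eqref{eq:spectrum}.
\end{IEEEproof}

In ST, the responses available at a given time need not span $\R^r$, so these comparison matrices cannot be used. We instead show that any group of leading eigenvalues that is separated from the rest must decay fast enough.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:spectrum} for PT and ST]
\emph{Step 1: exceptional opportunities.}
Since $0\preceq P\Bop_t(P)P\preceq P$, we have $e^{-1}P_{\lfloor t\rfloor}\preceq P_t\preceq P_{\lfloor t\rfloor}$. Hence the event
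\[
\mathcal E_t:=\{k^\top P_tk<e^{-1}N^{-4n}\norm{P_t^{1/2}\Pi_{R_I}}^2\}
\]
implies $P_{\lfloor t\rfloor}^{1/2}$-degeneracy. Applying Lemma~\ref{lem:small} on each of the $N$ unit intervals gives
\begin{equation}
\int_0^N\Prob_t(\mathcal E_t)\dd t\le K .
\label{eq:bad}
\end{equation}

\emph{Step 2: a uniform form of \eqref{eq:codim}.}
Fix $j$, and put $V=V_j$ and $d=\dim V$. There is $\epsilon_0>0$ such that every orthogonal projector $\Pi$ with range in $V$ satisfies
\begin{equation}
\sum_{i:\,R_i\subseteq V,\ \norm{\Pi\Pi_{R_i}}>\epsilon_0}p_i\ \ge\ \sigma_j\operatorname{rank}\Pi .
\label{eq:visible}
\end{equation}
Indeed, the projectors satisfying \eqref{eq:visible} for a given $\epsilon_0$ form a relatively open set, which grows as $\epsilon_0\downarrow0$. By \eqref{eq:codim} with $U=V\cap\ker\Pi$, these sets cover the compact set of projectors. So one of them covers it.

\emph{Step 3: upper bound.}
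Let $\tilde P_t$ be the compression of $P_t$ to $V$. Discarding the candidates with $R_i\not\subseteq V$ in \eqref{eq:ode} gives
\begin{equation}
\frac{\rm d}{{\rm d}t}\tilde P_t\preceq-\E_t\Bigl[\ind_{\{R_I\subseteq V\}}\frac{\tilde P_tkk^\top\tilde P_t}{1+k^\top\tilde P_tk}\Bigr].
\label{eq:compress}
\end{equation}
Let $\mu_1\ge\cdots\ge\mu_d$ be the eigenvalues of $\tilde P_t$, and put $\mu_{d+1}:=0$ and $\lambda_t:=1+\Lambda e^{-\sigma_jt}$. Define
\[
\Phi_l(t):=\sum_{a=1}^l\log\frac{\mu_a(t)}{\lambda_tH^{d-a+1}},\qquad\Phi:=\max_{0\le l\le d}\Phi_l,
\]
where $\Phi_0=0$. These functions are Lipschitz, and $\Phi(0)=0$. At almost every $t$ they are all differentiable, and $\dot\Phi=\dot\Phi_l$ for any maximizing $l$. If $l=0$, this derivative vanishes.

Suppose $l\ge1$. Comparing $\Phi_l$ with its neighbors gives
\[
\mu_l\ge H,\qquad\mu_{l+1}\le\mu_l/H .
\]
Let $\Pi$ be the spectral projector of the $l$ leading eigenvalues. Because of the gap, the derivative of $\sum_{a\le l}\log\mu_a$ is $\tr(\Pi\tilde P_t^{-1}\frac{\rm d}{{\rm d}t}\tilde P_t)$. Using \eqref{eq:compress} and $-\dot\lambda_t/\lambda_t\le\sigma_j$, we obtain
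\[
\dot\Phi\le\sigma_jl-\E_t\Bigl[\ind_{\{R_I\subseteq V\}}\frac{k^\top\Pi\tilde P_tk}{1+k^\top\tilde P_tk}\Bigr].
\]
The fraction is nonnegative, and its denominator exceeds its numerator by at most $1+\mu_{l+1}\norm k^2\le K\mu_l/H$. For a candidate counted in \eqref{eq:visible}, outside $\mathcal E_t$, the denominator is at least $e^{-1}N^{-4n}\epsilon_0^2\mu_l$. The fraction is then at least $1-K/N^2$. Thus \eqref{eq:visible} yields
\[
\dot\Phi\le K/N^2+\Prob_t(\mathcal E_t).
\]
By \eqref{eq:bad}, $\Phi_1\le\Phi\le K$ on $[0,N]$, so $\mu_1\le KH^d\lambda_t$. This holds for every $j$, and $P_t\preceq L\sum_j\Pi_jP_t\Pi_j$. The upper bound in \eqref{eq:spectrum} follows.

\emph{Step 4: lower bound.}
Let $\Lambda\ge e^N$, so that $\Lambda\Xi_t\succeq I_r$. By Step~3,
\[
Z_t:=\Lambda^{-1}\Xi_t^{-1/2}P_t\Xi_t^{-1/2}\preceq2N^KI_r .
\]
On the other hand, \eqref{eq:mass} gives
\[
\frac{\rm d}{{\rm d}t}\log\det P_t=-\E_t\Bigl[\frac{k^\top P_tk}{1+k^\top P_tk}\Bigr]\ge-\sum_jd_j\sigma_j .
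\]
Hence $\det Z_t\ge1$, and therefore $Z_t\succeq(2N^K)^{1-r}I_r$.
\end{IEEEproof}

\subsection{Recovery of the Truncated Gramian}

Write $G^c=G^c(p)$, and let $\Pi^c$ be the projector onto its range.

\begin{proposition}
\label{prop:gram}
For large $N$, all $c\ge0$, and $\Lambda=e^{cN}$,
\begin{equation}
-K(\log N)\Pi^c\preceq P_N^{-1}-NG^c\preceq K(\log N)I_r .
\label{eq:gram}
\end{equation}
\end{proposition}

\begin{IEEEproof}
In PT and ST, $\dot\Gamma_t=\Bop_t(P_t)$. In FT we use two substitutes for this identity. First, $(I_r-X)^{-1}\succeq I_r+X$ for $0\preceq X\prec I_r$, so
\[
\Gamma_{t+1}-\Gamma_t\succeq\Bop(P_t).
\]
Second, for any bounded random vector $y$ with $\E y=v$,
\begin{equation}
v^\top\Gamma_{t+1}v\le\E[y^\top(\Gamma_t+kk^\top)y].
\label{eq:var}
\end{equation}
To see this, take expectations in
\[
2z^\top y-z^\top(\Gamma_t+kk^\top)^{-1}z\le y^\top(\Gamma_t+kk^\top)y
\]
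with $z=\Gamma_{t+1}v$, and use \eqref{eq:rec}. The choice $y=v$ gives $\Gamma_{t+1}\preceq\Gamma_t+G(p)$. Since $\Gamma_0\preceq I_r$, we have $\Gamma_N\preceq KNI_r$ in every protocol.

\emph{Lower bound.}
Fix $j$ with $\rho_j>c$, put $t_j:=\lceil cN/\rho_j\rceil\le N$, and let $\tilde P_t$ be the compression of $P_t$ to $V_j$. By \eqref{eq:spectrum}, the eigenvalues of $\tilde P_{t_j}$ are at most $2N^K$. Those of $\tilde P_N$ are at least $1/(KN)$. Hence \eqref{eq:compress} gives
\begin{multline}
\int_{t_j}^N\E_t\Bigl[\ind_{\{R_I\subseteq V_j\}}\frac{k^\top P_tk}{1+k^\top P_tk}\Bigr]\dd t\\
\le\log\frac{\det\tilde P_{t_j}}{\det\tilde P_N}\le K\log N .
\label{eq:potential}
\end{multline}
In FT, \eqref{eq:compress} holds with $\tilde P_{t+1}-\tilde P_t$ on the left, and \eqref{eq:potential} follows from $\log\det(I-X)\le-\tr X$. This is the log-determinant argument of recursive least squares \cite{LaiWei}. Now
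\[
\Gamma_N\succeq\sum_{j:\,\rho_j>c}\int_{t_j}^N\E_t\Bigl[\ind_{\{\ell(I)=j\}}\frac{kk^\top}{1+k^\top P_tk}\Bigr]\dd t .
\]
In these terms, $kk^\top\preceq K\Pi^c$. The identity $1/(1+x)=1-x/(1+x)$, together with \eqref{eq:potential} and \eqref{eq:Gcint}, proves the lower bound.

\emph{Upper bound.}
Put $t_j^-:=cN/\rho_j-K_1\log N$ for a constant $K_1$. These times are nondecreasing in $j$. For $t\in[0,N]$, let $j(t)$ be the number of indices with $t_j^-<t$. Write $V=V_{j(t)}$ and $\Pi=\Pi_{V^\perp}$. If $K_1$ is large enough, \eqref{eq:spectrum} gives
\begin{equation}
P_t\succeq H\Pi,\quad\text{and hence}\quad\norm{\Pi\Gamma_t\Pi}\le1/H .
\label{eq:stiff}
\end{equation}
Call an opportunity \emph{blocked} if $R_I\not\subseteq V$ and it is not $\Pi$-degenerate. A blocked opportunity has $\norm{\Pi k}\ge N^{-2n}/K$, and thus $k^\top P_tk\ge N^2/K$. In PT and ST, it follows that
\begin{multline}
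\dot\Gamma_t\preceq\E_t[\ind_{\{R_I\subseteq V\}}kk^\top]\\
+K\bigl(N^{-2}+\Prob_t(\Pi\text{-degenerate})\bigr)I_r .
\label{eq:increment}
\end{multline}

In FT, we claim the same bound for $\Gamma_{t+1}-\Gamma_t$ when $j(t)\ge1$. Fix a unit vector $v$. Let $\zeta:=(k^\top v)\Pi k/\norm{\Pi k}^2$ for blocked opportunities, and $\zeta:=0$ otherwise. Since $w(V)>0$, we may set
\[
y:=v-\zeta+\ind_{\{R_I\subseteq V\}}\,\E[\zeta]/w(V).
\]
The vector $y-v$ lies in $V^\perp$, has mean zero, and has norm at most $KN^{2n}$. By \eqref{eq:stiff},
\[
\E[y^\top\Gamma_ty]\le v^\top\Gamma_tv+K/N^2 .
\]
Also, $k^\top y=0$ for blocked opportunities, and $k^\top y=k^\top v$ otherwise. The claim now follows from \eqref{eq:var}. The times with $j(t)=0$ form an initial segment. On it, \eqref{eq:stiff} gives $\Gamma_{t+1}\preceq I_r/H+G(p)\preceq KI_r$.

Finally, integrate or sum \eqref{eq:increment}. Only $L+1$ projectors $\Pi$ occur, so by Lemma~\ref{lem:small} the second term contributes $O(1/N)$. Level $j$ enters the first term only for $t>t_j^-$. Comparison with \eqref{eq:Gcint} proves the upper bound.
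\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By homogeneity, assume $\norm\eta=1$. Put $\epsilon_N:=(\log N)/N$.

Let $c<\rho_j$, so that $\eta\in\ran G^c$. Let $\lambda_c$ be the smallest positive eigenvalue of $G^c$. For $\Lambda=e^{cN}$, \eqref{eq:gram} gives $\Gamma_N\succeq N(1-K\epsilon_N/\lambda_c)G^c$. Since $\eta^\top P_N\eta=\max_v(2v^\top\eta-v^\top\Gamma_Nv)$, we obtain
\begin{equation}
N\eta^\top P_N\eta\le\frac{\eta^\top(G^c)^\dagger\eta}{1-K\epsilon_N/\lambda_c}
\label{eq:ach}
\end{equation}
as soon as the denominator is positive. In particular, $\eta^\top P_N\eta\le1$ for large $N$. By the equality case of Lemma~\ref{lem:lq}, the feedback \eqref{eq:feedback} has mean-square error at most $e^{-cN}$, and its energy is bounded by \eqref{eq:ach}.

For the converse, let $c\ge2\epsilon_N$ and consider any feasible policy. Apply \eqref{eq:lq} and \eqref{eq:gram} with $\Lambda=e^{c'N}$, where $c':=c-2\epsilon_N$. Then $\Lambda e^{-cN}=N^{-2}$ and $G^{c'}\preceq G^c+K\epsilon_NI_r$, so
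\begin{equation}
J\ge\eta^\top(G^c+K\epsilon_NI_r)^{-1}\eta-1/N .
\label{eq:conv}
\end{equation}
If $c<\rho_j$, the right side is at least $\eta^\top(G^c)^\dagger\eta-K\epsilon_N/\lambda_c^2-1/N$. This proves \eqref{eq:main}. The uniformity follows from $G^c\succeq G^{\bar c}\succ0$.

If $c=\rho_j$, then $\eta\notin\ran G^c=V_{j-1}$, so the right side of \eqref{eq:conv} tends to infinity.

Finally, divide \eqref{eq:lq} by $\Lambda$, use \eqref{eq:spectrum}, and let $\Lambda\to\infty$. Every policy then satisfies
\[
\E\norm{\bar D-\eta}^2\ge N^{-K}e^{-\rho_jN}\norm{\Pi_j\eta}^2 .
\]
Since $\Pi_j\eta\ne0$, this exceeds $e^{-cN}$ for $c>\rho_j$ and sufficiently large $N$.
\end{IEEEproof}

\subsection{Noisy Responses and the Virtual System}

The last proof uses the control problem only through Lemma~\ref{lem:lq}. It therefore applies to other models with the same Riccati equation.

\begin{corollary}
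\label{cor:gain}
In any of the three protocols, suppose that each response of candidate $i$ is multiplied by an independent random gain with mean one and second moment $\nu_i<\infty$. Suppose that the gain is observed only after the amplitude is chosen. Then Theorem~\ref{thm:main} holds with the flag and slopes computed from $w(U)=\sum_{R_i\subseteq U}p_i/\nu_i$. The weights $p_i$ in \eqref{eq:Gc} are unchanged, and the denominator in \eqref{eq:feedback} becomes $1+\nu_Ik^\top P_tk$.
\end{corollary}

\begin{IEEEproof}
After averaging over the gain, the proof of Lemma~\ref{lem:lq} applies with $1+\nu_Ik^\top Pk$ in place of $1+k^\top Pk$. The resulting Riccati equation is that of a noiseless problem with responses $\sqrt{\nu_i}\,k_i$ and probabilities $p_i/\nu_i$, where the remaining probability goes to a candidate with zero response. This substitution preserves $R_i$ and $p_ik_ik_i^\top$.
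\end{IEEEproof}

The next model involves no random selection.

\begin{corollary}
\label{cor:ito}
Let $\beta_1,\ldots,\beta_m$ be independent Brownian motions, and consider
\[
{\rm d}x=(Ax+B(p)u)\dd s+\sqrt{T/N}\sum_ib_iu_i\dd\beta_i,\quad x(0)=0 .
\]
Assume $W(p,T)\succ0$, compute the flag from $k_i=h_i$, and let $0<c<\sigma_L$ and $\theta_i=1-c/\sigma_{\ell(i)}$. The infimum of $\E\int_0^T\norm u^2\dd s$ over adapted inputs with $\E\norm{Cx(T)-\eta}^2\le e^{-cN}\norm\eta^2$ converges, as $N\to\infty$, to
\[
\eta^\top\Bigl(\sum_{i:\,R_i\ne\{0\}}p_i\int_0^{\theta_iT}h_i(s)h_i(s)^\top\dd s\Bigr)^{-1}\eta .
\]
\end{corollary}

\begin{IEEEproof}
Let $P=P_{N(1-s/T)}$ solve \eqref{eq:ode} for ST with impulses, and put $z=\eta-Ce^{A(T-s)}x(s)$. By It\^o's formula, the drift of $z^\top Pz+(T/N)\int_0^s\norm u^2$ is
\[
\frac TN\sum_i(1+h_i^\top Ph_i)\Bigl(u_i-\frac{N\sqrt{p_i}\,h_i^\top Pz}{T(1+h_i^\top Ph_i)}\Bigr)^2 .
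\]
Hence \eqref{eq:lq} holds with $\bar D=Cx(T)$ and $J=T\,\E\int_0^T\norm u^2\dd s$. Equality holds for a linear feedback with bounded gains. The proof of Theorem~\ref{thm:main} now applies.
\end{IEEEproof}

\section{Optimal Allocations and CAS Recovery}

We now let $p$ range over all allocations in $\Delta_m$ with $G(p)\succ0$. Candidates with $G_i=0$ are discarded, so that $\sum_jd_j\sigma_j=1$. As in \cite{SatoOp}, a V-CAS is a maximizer of $\det G(p)$. For impulses with uniform timing, this is the original V-CAS.

By Theorem~\ref{thm:main}, every target can be reached at exponent $c$ with bounded energy exactly when $c<\rho_L(p)$. The targets whose limiting energy is at most one then form an ellipsoid with volume proportional to $\sqrt{\det G^c(p)}$. The volumetric Stage~1 problem at exponent $c$ is thus to maximize $\det G^c(p)$. This matrix is not affine in $p$, because the flag and the rates depend on $p$.

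Call $p$ \emph{balanced} if $w(U)\le\dim U/r$ for every subspace $U$. Put
\[
c^*:=g(1/r)=
\begin{cases}
\log\bigl(r/(r-1)\bigr)&\text{(FT)},\\
1/r&\text{(PT, ST)}.
\end{cases}
\]

\begin{theorem}
\label{thm:vcas}
Let $p^{\rm V}$ be a V-CAS over $\Delta_m$.
\begin{enumerate}
\item In every protocol, $\rho_L(p)\le c^*$, with equality if and only if $p$ is balanced. Every V-CAS is balanced.
\item In FT and PT, for every $c\in[0,c^*)$ and every $p$,
\begin{equation}
\det G^c(p)\le(1-c/c^*)^r\det G(p^{\rm V}),
\label{eq:volume}
\end{equation}
with equality if and only if $p$ is a V-CAS.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We use the elementary inequality
\begin{equation}
\tr(Z^{-1}X)\le\operatorname{rank}X\qquad(0\preceq X\preceq Z,\ Z\succ0).
\label{eq:rank}
\end{equation}

1) Since $\sum_jd_j\sigma_j=1$ and $\sum_jd_j=r$, we have $\sigma_L\le1/r$, with equality exactly when $L=1$. By Lemma~\ref{lem:flag}, $L=1$ is equivalent to balance. At a V-CAS $p$, the first-order condition familiar from D-optimal design \cite{KW} gives $\tr(G(p)^{-1}G_i)=r$ whenever $p_i>0$. Hence \eqref{eq:rank} yields
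\[
r\,w(U)=\tr\Bigl(G(p)^{-1}\sum_{R_i\subseteq U}p_iG_i\Bigr)\le\dim U .
\]

2) We may assume $c<\rho_L(p)$, since otherwise the left side of \eqref{eq:volume} is zero. Put $\pi_i:=p_i/(r\sigma_{\ell(i)})$. Level $j$ has probability $d_j\sigma_j$ under $p$, so $\pi\in\Delta_m$. Define
\[
X_j:=\sum_{\ell(i)=j}\pi_iG_i,\qquad a_j:=r\sigma_j(1-c/\rho_j).
\]
Then $a_1>\cdots>a_L>0$. The path $Z(v):=\sum_ja_j^vX_j\succ0$ joins $Z(0)=G(\pi)$ to $Z(1)=G^c(p)$. Along it,
\[
\frac{\rm d}{{\rm d}v}\log\det Z(v)=\sum_jy_j\log a_j,
\]
where $y_j:=\tr(Z(v)^{-1}a_j^vX_j)$. By \eqref{eq:rank}, $y_1+\cdots+y_j\le d_1+\cdots+d_j$, with equality for $j=L$. Summation by parts bounds the derivative by $\sum_jd_j\log a_j$. Therefore,
\begin{equation}
\det G^c(p)\le\det G(\pi)\prod_j(r\sigma_j)^{d_j}\prod_j\Bigl(1-\frac c{\rho_j}\Bigr)^{d_j}.
\label{eq:product}
\end{equation}
Here $\det G(\pi)\le\det G(p^{\rm V})$. By the arithmetic--geometric mean inequality, the first product is at most one, with equality only if $L=1$.

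For the second product, we claim that $1/g$ lies above its tangent at any $\bar\sigma\in(0,1/2]$, on all of $(0,1)$. In PT this follows from convexity. In FT,
\[
(1/g)''(\sigma)=\frac{2-g(\sigma)}{(1-\sigma)^2g(\sigma)^3},
\]
so $1/g$ is convex on $(0,1-e^{-2}]$. The tangent is decreasing and vanishes at $\bar\sigma+(1-\bar\sigma)g(\bar\sigma)$. This number increases with $\bar\sigma\le1/2$, so it is at most $(1+\log2)/2<0.85<1-e^{-2}$. Beyond $1-e^{-2}$, the tangent is thus negative, which proves the claim.

Taking $\bar\sigma=1/r$ gives $r^{-1}\sum_jd_j/\rho_j\ge1/c^*$. The arithmetic--geometric mean inequality then bounds the second product in \eqref{eq:product} by $(1-c/c^*)^r$. This proves \eqref{eq:volume}.

Equality forces $L=1$. In that case $G^c(p)=(1-c/c^*)G(p)$, so $p$ must be a V-CAS. Conversely, every V-CAS has $L=1$ by part~1) and hence attains equality.
\end{IEEEproof}

For a V-CAS in FT or PT, the energy law takes the form
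\begin{equation}
\lim_{N\to\infty}J_N(\eta,c)=\frac{\eta^\top G(p^{\rm V})^{-1}\eta}{1-c/c^*},\qquad0<c<c^* .
\label{eq:linear}
\end{equation}
Writing $J$ for this limit and $J_0$ for its numerator gives $c=c^*(1-J_0/J)$. This has the same form as Burnashev's error exponent for channels with feedback \cite{Burnashev}.

\begin{remark}
The AE-CAS need not be balanced. For $A=\diag(0,-1)$, $b_i=e_i$, and $C=I_2$, the original AE-CAS has $p_1\to0$ as $T\to\infty$, whereas the V-CAS is $(1/2,1/2)$ \cite[Sec.~V-A]{SatoOED}. Here $\sigma_L=\min\{p_1,p_2\}$. With impulses and uniform timing, the threshold $\rho_L$ of the AE-CAS therefore tends to zero, while that of the V-CAS stays at $c^*$.
\end{remark}

In PT, this defect of the AE-CAS can be repaired optimally.

\begin{proposition}
\label{prop:ae}
Consider PT with $0<c<1/r$ and $Q\succ0$. Let $p^{\rm A}$ minimize $\tr(QG(p)^{-1})$ over $\Delta_m$, and let $\sigma_j$ and $\ell(i)$ be its slopes and levels. Then
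\[
\hat p_i:=(1-rc)p_i^{\rm A}+c\,p_i^{\rm A}/\sigma_{\ell(i)}
\]
minimizes $\tr(QG^c(p)^{-1})$ among allocations with $G^c(p)\succ0$. The minimum is $\tr(QG(p^{\rm A})^{-1})/(1-rc)$.
\end{proposition}

\begin{IEEEproof}
For any $p$ with $G^c(p)\succ0$, the weights $p_i\theta_i$ sum to $1-rc$ by \eqref{eq:mass}. Thus $G^c(p)=(1-rc)G(p')$ for some $p'\in\Delta_m$, which gives the lower bound.

The vector $\hat p$ lies in $\Delta_m$, and it multiplies all weights of level $j$ by the same factor. Inequality \eqref{eq:flag} involves only these weights. Hence $\hat p$ has the same flag as $p^{\rm A}$, with the strictly decreasing slopes $(1-rc)\sigma_j+c$. Substitution into \eqref{eq:Gc} gives $G^c(\hat p)=(1-rc)G(p^{\rm A})$.
\end{IEEEproof}

\begin{remark}
In ST with impulses and $C=I_n$, a balanced $p$ and $c<1/n$ give
\[
TG^c(p)=e^{ncTA}\,W(p,(1-nc)T)\,e^{ncTA^\top}.
\]
If every pair $(A,b_i)$ is controllable, all allocations are balanced. The volume maximizers are then exactly the original V-CASs for the shortened horizon $(1-nc)T$. We do not claim a solution of the volumetric problem for ST without this controllability assumption.
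\end{remark}

\section{Numerical Example}

We revisit the example of \cite{SatoOp}, with $A=\diag(-0.3,-3)$, $C=I_2$, $T=1$, and candidates $e_1$, $e_2$, and $e_1+e_2$. We use FT with impulses and uniform timing. The allocations reported there are
\begin{align*}
p^{\rm V}&=(0.210,0.210,0.580),\\
p^{\rm A}&=(0.192,0.588,0.220).
\end{align*}
The spaces $R_1$ and $R_2$ are the coordinate axes, and $R_3=\R^2$. The V-CAS is balanced and has threshold $\log2\approx0.693$. The AE-CAS has $V_1=R_2$ and slopes $(0.588,0.412)$. Its rates are approximately $(0.887,0.531)$.

Table~\ref{tab:example} evaluates \eqref{eq:Gc} at these rounded allocations. The quantity $\tr G^c(p)^{-1}$ is twice the limiting energy averaged over unit targets. The AE-CAS is better at small exponents. At $c=0.5$, the V-CAS is better even by this average-energy criterion. At $c=0.6$, the AE-CAS cannot meet the accuracy requirement for any target outside the second axis once $N$ is large.

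\begin{table}[t]
\centering
\caption{Values of $\tr G^c(p)^{-1}$ in protocol FT}
\label{tab:example}
\begin{tabular}{lccccc}
\toprule
$c$ & $0$ & $0.2$ & $0.4$ & $0.5$ & $0.6$\\
\midrule
V-CAS & 14.7 & 20.7 & 34.7 & 52.7 & 109\\
AE-CAS & 11.8 & 16.7 & 30.6 & 78.9 & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined the limiting energy needed to reach a target with exponentially small mean-square error by causal randomized interventions. It is given by a Gramian in which each candidate stops contributing at a deadline set by the flag of the allocation. For repeated trials and allocations over the whole simplex, the V-CAS is characterized as the volume-optimal allocation at every exponent below $c^*$.

The results assume a known model, unconstrained amplitudes, no additive noise, and no preview of future opportunities. The constants in the error terms depend on the system and the allocation. Amplitude constraints, and optimal allocations for a general single trajectory, remain open.

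\end{document}
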